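# Converse Separation Theorems for Arbitrary Sets and Application to Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ic-cone-convexlikeness of Sach is a sufficient condition for alternative theorems and multiplier rules with cones having empty interior. We prove that it is also necessary, if the conclusion is required to persist when the cone is enlarged, and if interiors are taken in the Mackey topology, relative to a closed subspace of finite codimension. The main tool is a converse of the Hahn–Banach separation theorem for arbitrary subsets of Hausdorff locally convex spaces. In separable Fréchet spaces [resp. reflexive Banach spaces], we also determine the sets which can be separated from all disjoint compact [resp. weakly compact] convex sets. As an application, we characterize the solutions of set-valued optimization problems whose multiplier rule survives every addition of linear variables that preserves optimality. For an ordering cone with nonempty interior, we characterize the problems whose multiplier rule holds for all convex constraint sets and all weak lower bounds.

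**Key Words.** Convexlikeness, separation theorems, alternative theorems, Lagrange multipliers, set-valued maps, Mackey topology.

## 1. Introduction

Consider the vector optimization problem

$$\text{(P)}\qquad \min\ F(x),\qquad \text{s.t.}\quad x\in V:=\{x'\in X: G(x')\cap(-E)\neq\emptyset\}.$$

Here, $X$ is a nonempty set, and $F$ and $G$ are set-valued maps with nonempty values in locally convex spaces $Y$ and $Z$. The space $Y$ is ordered by a convex cone $D$, and $E\subset Z$ is a convex cone.

Multiplier rules for (P) come from separating the image of the data from a cone. The convexity needed for this purpose has been weakened step by step, through convexlikeness (Ref. 2), subconvexlikeness (Ref. 3), and near subconvexlikeness (Ref. 4). To handle cones without interior points, Sach (Ref. 1) called a set $A$ *i-convex* if $\operatorname{int}A$ is convex and $A\subset\operatorname{cl}\operatorname{int}A$, and *ic-$D$-convex* if $\operatorname{cone}(A+D)$ is i-convex. From the latter property, he derived an alternative theorem and multiplier rules for weakly efficient, efficient, and Benson properly efficient solutions.

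It is natural to ask where this chain of generalizations ends. For one fixed cone with nonempty interior, equivalent forms of the alternative theorem are given in Ref. 5. The hypothesis of Ref. 1, however, continues to hold when the cone is enlarged. In this paper, we show that it is the weakest hypothesis with this feature, up to a correction of finite codimension. We call the corrected notions fi-convexity and fic-$D$-convexity. With all spaces carrying their Mackey topologies, the main results are the following.

(i) A nonempty set can be separated from every disjoint convex set if and only if it is fi-convex (Theorem 2.1). The alternative of Ref. 1 holds for $A$ and all convex cones containing $D$ if and only if $A$ is fic-$D$-convex (Theorem 2.2).

(ii) In a separable Fréchet space, a nonempty set can be separated from every disjoint compact convex set if and only if it is closed and convex, or fi-convex. The same holds in a reflexive Banach space with weakly compact convex sets (Theorem 3.1).

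(iii) For a weakly efficient solution, under the constraint qualification of Ref. 1, Assumption (A) of that paper holds if and only if the multiplier rule survives every addition of linear variables that preserves weak efficiency (Corollary 4.1). Theorems 4.1–4.3 give exact criteria for efficiency with a pointed cone, for Benson proper efficiency with a compactly based cone, and for changes of the constraint set.

The sufficiency of finite codimension and nonempty relative interior for separation is classical; see the survey in Ref. 6. The new part is the necessity. The closest converses known to us concern sets that are assumed to be convex. Gau and Wong (Ref. 7) relate separation from all disjoint closed convex sets to weak compactness. Ernst and Théra (Ref. 8) prove that an unbounded closed convex subset of a Hilbert space has this separation property if and only if it has finite codimension and nonempty relative interior; see also Ref. 9 for convex functions. In our results, neither convexity nor closedness of the set is assumed, and (i) needs neither a norm nor completeness.

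For closed convex sets in normed spaces, Lemmas 2.1 and 3.1 below are essentially contained in the work of Borwein, Lucet, and Mordukhovich (Ref. 10). The cone in Case 1 of Proposition 2.2 is modeled on the ubiquitous convex sets of Klee (Ref. 11).

All spaces are real, Hausdorff, and locally convex. As in Ref. 1, a cone is a nonempty set stable under multiplication by positive numbers, and it need not contain $0$. We write

$$\operatorname{cone}A=\{\lambda a:\lambda>0,\ a\in A\},$$

so that $\operatorname{cone}(A+D)=\operatorname{cone}A+D$ for every cone $D$. The set $D^+$ [resp. $D^{+i}$] consists of the $y^*\in Y^*$ that are nonnegative on $D$ [resp. positive on $D\setminus\{0\}$]. A base of $D$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $D\setminus\{0\}=\operatorname{cone}B$. A polytope is the convex hull of a nonempty finite set. We put $\sigma_A(y^*)=\sup_{a\in A}\langle y^*,a\rangle$. Two nonempty sets $A$ and $C$ *can be separated* if some $y^*\in Y^*\setminus\{0\}$ satisfies

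$$\langle y^*,a\rangle\ge\langle y^*,c\rangle,\qquad\forall a\in A,\ \forall c\in C.$$

**Throughout the paper, every space carries its Mackey topology.** This means that every convex weak\* compact subset of the dual is equicontinuous. Metrizable spaces and barrelled spaces have this property, and it passes to finite products (Ref. 12, Chapter IV). The convention excludes no space, since passing to the Mackey topology does not change the dual.

A Banach space is weakly compactly generated (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG. We shall need the following known result.

**Theorem 1.1.** See Refs. 13–14. In a WCG Banach space $Y$, there is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in I}$ such that the $e_\gamma$ span a dense subspace, the $e^*_\gamma$ separate points, and for each $y^*\in Y^*$ the support $\{\gamma:\langle y^*,e_\gamma\rangle\ne0\}$ is countable.

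## 2. fic-Cone-Convex Sets and Alternative Theorems

In this section, we characterize the sets for which the separation theorem and the alternative theorem always hold. Let $A\subset Y$ be nonempty and let $D\subset Y$ be a convex cone.

**Definition 2.1.** The set $A$ is *fi-convex* if there exist a closed affine subspace $M$ of finite codimension and a nonempty convex set $O\subset M$, open in $M$, such that

$$O\subset A\subset\operatorname{cl}O.\tag{1}$$

The set $A$ is *fic-$D$-convex* if $\operatorname{cone}(A+D)$ is fi-convex. A set-valued map is *fic-$D$-convexlike* [resp. *ic-$D$-convexlike*] if its image is fic-$D$-convex [resp. ic-$D$-convex].

**Remark 2.1.** In Definition 2.1, $M$ is the affine hull of $A$, and $O$ is the interior of $\operatorname{cl}A$ in $M$. Hence, $A$ is i-convex if and only if it is fi-convex and lies in no closed hyperplane. If $A$ is a cone, then $M$ is a linear subspace.

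Let $N$ be a complement of the subspace $M-M$, with basis $n_1,\dots,n_k$. We call $\operatorname{conv}\{0,\pm n_1,\dots,\pm n_k\}$ a *transversal polytope* of $M$. The decomposition $Y=(M-M)\oplus N$ is topological.

**Lemma 2.1.** A nonempty convex set $Q$ is fi-convex if and only if $\operatorname{int}(Q+\Pi)\neq\emptyset$ for some polytope $\Pi$.

**Proof.** For the necessity, take a transversal polytope.

For the sufficiency, we may assume that $0\in Q$. The subspace $L=\operatorname{span}Q$ has finite codimension. Let $\pi$ be the projection along $L$ onto an algebraic complement. It is bounded on $Q+\Pi$, hence continuous. Thus, $L$ is closed and $\mathrm{id}-\pi$ is an open map onto $L$. So, $Q+\Pi_0$ has interior points in $L$, where $\Pi_0=(\mathrm{id}-\pi)\Pi$.

The polytope $\Pi_0$ lies in the span of linearly independent points $q_1,\dots,q_k\in Q$. The simplex $\operatorname{conv}\{0,q_1,\dots,q_k\}\subset Q$ therefore contains $q+\varepsilon\Pi_0$ for some $q\in L$ and $\varepsilon>0$. Consequently,

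$$Q+\Pi_0\subset(1+1/\varepsilon)Q-q/\varepsilon.$$

Hence, the interior $O$ of $Q$ in $L$ is nonempty, and $O\subset Q\subset\operatorname{cl}O$ by convexity. □

**Proposition 2.1.**

(i) If $A$ is fi-convex and $A\subset A'\subset\operatorname{cl}A$, then $A'$ is fi-convex.

(ii) If $A$ is fi-convex and $C$ is nonempty and convex, then $A+C$ is fi-convex.

(iii) If $A+D$ is fi-convex and $D'$ is a convex cone with $D+D'\subset D'$, then $A+D'$ is fi-convex.

**Proof.** Statement (i) is clear from (1). In (ii), the convex set $O+C$ is fi-convex by Lemma 2.1, and $O+C\subset A+C\subset\operatorname{cl}(O+C)$. Statement (iii) follows from (i), (ii), and the inclusions $A+D+D'\subset A+D'\subset\operatorname{cl}(A+D+D')$. □

**Theorem 2.1.** The following statements are equivalent:

(a) $A$ is fi-convex.

(b) $A$ can be separated from every nonempty convex set disjoint from it.

(c) $A$ can be separated from every translate of a convex cone disjoint from it.

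A set can fail to be fi-convex in two ways. It may omit a relative interior point of its closed convex hull, or this hull may itself fail to be fi-convex. The next two results treat these cases.

**Lemma 2.2.** Let $\operatorname{cl}\operatorname{conv}A$ be fi-convex, with associated sets $M$ and $O$. Let $\Pi$ be a transversal polytope of $M$ and let $N=\operatorname{span}\Pi$. If $A$ is not fi-convex, then $O\setminus A\ne\emptyset$. For each $w\in O\setminus A$, the set $w+N$ is disjoint from $A$, and $A$ cannot be separated from $w+\Pi$.

**Proof.** The first claim holds because $A\subset\operatorname{cl}O$, and the second because $(w+N)\cap M=\{w\}$. Suppose that $\langle y^*,a\rangle\ge\langle y^*,w+n\rangle$ for all $a\in A$ and $n\in\Pi$. This inequality extends to all $a\in O$. Taking $a=w$, we see that $y^*$ vanishes on $N$. Taking $n=0$, we see that $y^*$ attains its minimum over $O$ at $w$, so it vanishes on $M-M$. Thus, $y^*=0$. □

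**Proposition 2.2.** Let $Q$ be a convex set which contains $0$ and is not fi-convex. Then, there exist a dense convex cone $C$ and a point $b$ such that $(b+C)\cap Q=\emptyset$. If $Q$ is a cone, we can take $b=0$.

**Proof.** Let $T=\operatorname{cone}Q$. Choose a set $\Phi\subset Y$ of least cardinality $\kappa$ such that

$$T+\operatorname{span}\Phi=Y.\tag{2}$$

*Case 1: $\kappa$ is infinite.* Write $\Phi=\{a_\alpha:\alpha<\kappa\}$, where $\kappa$ is regarded as an initial ordinal, and set

$$T_\alpha=T+\operatorname{span}\{a_\gamma:\gamma<\alpha\},\qquad L_\alpha=T_\alpha\cap(-T_\alpha).$$

The convex cones $T_\alpha$ increase and cover $Y$. Hence, the subspaces $L_\alpha$ also increase and cover $Y$. By the minimality of $\kappa$, we have $T_\alpha\neq Y$ for all $\alpha<\kappa$.

The set $J=\{\alpha<\kappa:a_\alpha\notin L_\alpha\}$ is unbounded in $\kappa$. Indeed, $T_{\alpha+1}=T_\alpha$ for $\alpha\notin J$, and at a limit ordinal $T_\alpha$ is the union of its predecessors. If $J$ were bounded, the cones $T_\alpha$ would be eventually constant, hence equal to $Y$.

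For $\alpha\in J$, choose $u_\alpha\in\{a_\alpha,-a_\alpha\}$ with $u_\alpha\notin T_\alpha$, and put

$$C_\alpha=L_\alpha+(0,\infty)u_\alpha,\qquad C=\bigcup_{\alpha\in J}C_\alpha.$$

Each $C_\alpha$ is a convex cone. If $\gamma<\alpha$ are in $J$, then $C_\gamma\subset L_\alpha$, so $C_\gamma+C_\alpha\subset C_\alpha$. Thus, $C$ is a convex cone.

If $l+\lambda u_\alpha\in T$ with $l\in L_\alpha$ and $\lambda>0$, then $u_\alpha\in T+L_\alpha\subset T_\alpha$, which is false. So, $C\cap Q=\emptyset$. Finally, every $y\in Y$ lies in some $L_\alpha$ with $\alpha\in J$, and it is the limit of $y+\lambda u_\alpha\in C$ as $\lambda\downarrow0$. Hence, $C$ is dense, and we take $b=0$.

*Case 2: $\kappa$ is finite.* Let $\Pi=\operatorname{conv}(\Phi\cup(-\Phi)\cup\{0\})$. By (2), the convex set $Q+\Pi$ is absorbing, so its gauge $p$ is finite and sublinear. Let $\mathcal F$ be the set of all linear functionals $f\le p$, continuous or not. This set is convex and compact for pointwise convergence. By the Hahn–Banach theorem, $p=\max_{f\in\mathcal F}f$.

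Suppose that $\mathcal F\subset Y^*$. Since $Y$ carries its Mackey topology, $\mathcal F$ is equicontinuous. Then, $\{p<1\}\subset Q+\Pi$ is a neighborhood of $0$, contrary to Lemma 2.1.

So, some $f\in\mathcal F$ is discontinuous. Its kernel is dense, and therefore so is the convex cone $C=\{f>0\}$. Since $f\le1$ on $Q$, any $b$ with $f(b)=1$ has the required property. If $Q$ is a cone, then $f\le0$ on $Q$, and we can take $b=0$. □

**Proof of Theorem 2.1.**

(a) ⇒ (b). Let $C$ be nonempty, convex, and disjoint from $A$. The set $A-C$ is fi-convex and does not contain $0$. Let $M$ and $O$ be associated with it. If $M\neq Y$, some $y^*\ne0$ is equal to a nonnegative constant on $M$. If $M=Y$, we separate the open convex set $O$ from $0$. In both cases, some $y^*\ne0$ is nonnegative on $A-C$.

(b) ⇒ (c). This is obvious.

(c) ⇒ (a). We may assume that $0\in A$. A dense set cannot be separated from $A$. So, by Proposition 2.2, $\operatorname{cl}\operatorname{conv}A$ is fi-convex. If $A$ were not fi-convex, the set $w+N$ of Lemma 2.2 would contradict (c). □

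We now turn to the alternative theorem.

**Theorem 2.2.** The following statements are equivalent:

(a) $A$ is fic-$D$-convex.

(b) For every convex cone $D'\supset D$, exactly one of the following holds:

$$0\in\operatorname{int}\operatorname{cone}(A+D'),\tag{3}$$

$$\exists y^*\in(D')^+\setminus\{0\}\ \text{ s.t. }\ \inf_{a\in A}\langle y^*,a\rangle\ge0.\tag{4}$$

(c) For every convex cone $C$ with $0\notin A+D+C$, some $y^*\in Y^*\setminus\{0\}$ is nonnegative on $A$, $D$, and $C$.

**Proof.**

(a) ⇒ (b). By Proposition 2.1(iii), the cone $S'=\operatorname{cone}A+D'$ is fi-convex, with associated sets $M$ and $O$. Condition (3) means that $S'=Y$, so it excludes (4). If (3) fails, then either $M$ is a proper closed subspace, or $M=Y$ and $0\notin O$. In both cases, some $y^*\ne0$ is nonnegative on $S'$. Letting $t\to\infty$ and $t\downarrow0$ in $\langle y^*,a+td\rangle\ge0$, where $a\in A$ and $d\in D'$, we obtain (4).

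(b) ⇒ (c). Let $D'=D+(C\cup\{0\})$. If (3) held, then $\operatorname{cone}(A+D')$ would contain $-c$ for some $c\in C$, which gives $0\in A+D+C$. Thus, (4) holds. Since $D\subset D'$ and $C\subset\operatorname{cl}D'$, statement (c) follows.

(c) ⇒ (a). Let $S=\operatorname{cone}(A+D)$ and $Q=\operatorname{cl}\operatorname{conv}S$. If $Q$ is not fi-convex, the negative of the dense cone of Proposition 2.2 contradicts (c). Suppose that $Q$ is fi-convex but $S$ is not. Apply Lemma 2.2 to $S$ and put $C=-\operatorname{cone}(w+N)$. Then, $0\notin S+C$. The functional given by (c) separates $S$ from $w+\Pi$, which is impossible. □

**Remark 2.2.** The implication (a) ⇒ (b) contains Theorem 2.1 of Ref. 1. By the converse, any hypothesis on $(A,D)$ which implies this alternative and is preserved when $D$ is enlarged must imply fic-$D$-convexity. If $A+D$ spans a dense subspace, it must imply ic-$D$-convexity itself. The corresponding statements for a set-valued map $F$ are obtained with $A=\operatorname{im}F$.

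Both corrections to the definition of Ref. 1 are needed.

**Example 2.1.** Let $D=\{0\}$ and let $A$ be a closed hyperplane through $0$. Then, statement (b) of Theorem 2.2 holds, but $A$ is not ic-$D$-convex.

**Example 2.2.** Let $D=\{0\}$ and $A=\{y\in\ell_2:2y_1\ge\|y\|\}$. Statement (b) holds for the norm topology, hence for the weak topology. The cone $A$ spans $\ell_2$ and contains no line, so it has no weak interior point. Thus, the Mackey topology cannot be replaced by an arbitrary topology with the same dual.

## 3. Separation from Closed Bounded Sets

The cones of Proposition 2.2 are not closed. In this section, we show that closed bounded sets already detect the failure of fi-convexity in the usual spaces, unless the given set is closed and convex.

**Theorem 3.1.** Let $A\subset Y$ be nonempty.

(i) Let $Y$ be a separable Fréchet space. Then, $A$ can be separated from every nonempty compact convex set disjoint from it if and only if $A$ is closed and convex, or fi-convex.

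(ii) Let $Y$ be a WCG Banach space. If $A$ can be separated from every nonempty closed bounded convex set disjoint from it, then $A$ is closed and convex, or fi-convex. The converse holds if $Y$ is reflexive.

The proof rests on a construction of sets which meet a given closed convex set at exactly one point.

**Lemma 3.1.** Let $Q$ be a nonempty closed convex set which is not fi-convex. Then, $\operatorname{int}(Q+B)=\emptyset$ for every compact set $B$.

**Proof.** Otherwise, after translating $B$, we have $U\subset Q+B$ for some open convex neighborhood $U$ of $0$. By compactness, $B\subset\Pi+U/2$ for some polytope $\Pi$. Thus,

$$\sigma_U\le\sigma_Q+\sigma_B\le\sigma_Q+\sigma_\Pi+\sigma_U/2.$$

By the first inequality, $\sigma_U$ is finite wherever $\sigma_Q$ is. Hence, $\sigma_U/2\le\sigma_{Q+\Pi}$ on $Y^*$. Since $Q+\Pi$ is closed and convex, it contains $U/2$. This contradicts Lemma 2.1. □

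**Proposition 3.1.** Let $Y$ be a separable Fréchet space or a WCG Banach space. Let $Q$ be a closed convex set which is not fi-convex, and let $w\in Q$. Then, there is a closed bounded convex set $B=-B$ such that $(w+B)\cap Q=\{w\}$ and $Q$ cannot be separated from $w+B$. In the separable case, $B$ can be chosen compact and with dense linear span.

**Proof.** We may assume that $w=0$. If $B=-B$ is convex and $\sup_Q y^*\le\inf_B y^*$, then

$$\sigma_Q(y^*)=0\quad\text{and}\quad y^*|_B=0.\tag{5}$$

So, we must find $B$ such that $B\cap Q=\{0\}$ and (5) forces $y^*=0$.

*Separable case.* Let $c_0(Y)$ be the Fréchet space of null sequences $v=(v_n)$ in $Y$, with the topology of uniform convergence. Let $\Lambda$ be the closed unit ball of $\ell_1$, which is compact for coordinatewise convergence. The map $L_va=\sum_n a_nv_n$ is continuous on $\Lambda$, being a uniform limit of its partial sums. So, $B_v=L_v(\Lambda)$ is compact, convex, and symmetric.

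The set $\Lambda\setminus\{0\}$ is the union of the countably many compact sets

$$\Lambda_{i,m,s}=\{a\in\Lambda:sa_i\ge1/m\},\qquad i,m\ge1,\quad s=\pm1.$$

We claim that each set

$$\{v\in c_0(Y):L_v(\Lambda_{i,m,s})\cap Q=\emptyset\}\tag{6}$$

is open and dense. It is open because $L_v(\Lambda_{i,m,s})$ is compact, $Q$ is closed, and $L_va$ depends continuously on $v$, uniformly in $a\in\Lambda$.

For the density, fix $v$ and replace $v_i$ by $v_i+sy$. If the new sequence does not belong to (6), then $L_va+sa_iy\in Q$ for some $a\in\Lambda_{i,m,s}$. Since $Q+B_v$ is convex and contains $0$, this gives

$$y\in(sa_i)^{-1}(Q+B_v)\subset m(Q+B_v).$$

By Lemma 3.1, there are points $y$ arbitrarily close to $0$ outside the last set. The claim is proved.

Next, let $W\subset Y$ be nonempty and open. The set of all $v$ such that $\operatorname{span}\{v_n\}$ meets $W$ is open. It is also dense, since we may replace one term $v_n$, with $n$ large, by $y/n$, where $y\in W$. Let $W$ run through a countable base of $Y$. The Baire theorem gives a sequence $v$ which belongs to all these sets and to all the sets (6). Then, $B=B_v$ has the required properties.

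*WCG case.* Take the system of Theorem 1.1. For $J\subset I$, let $Y_J$ be the closed span of $\{e_\gamma:\gamma\in J\}$, and let

$$Q_J=\{y\in Y_J:\langle g,y\rangle\le\sigma_Q(g)\text{ for all }g\in Y^*\text{ supported in }J\}.$$

This is a closed convex set containing $0$. Call a countable set $J$ a *block* if there are $g_j\in Y^*$, supported in $J$, such that

$$1/2\le\|g_j|_{Y_J}\|\le1,\qquad\sigma_Q(g_j)\to0,\qquad\langle g_j,e_\gamma\rangle\to0\quad(\gamma\in J).$$

For a block $J$, the set $Q_J$ is not fi-convex in $Y_J$. Otherwise, $Q_J+\Pi$ would contain a ball of $Y_J$, with center $y$ and radius $r>0$, for some polytope $\Pi\subset Y_J$. This would give

$$\langle g_j,y\rangle+r/2\le\sigma_Q(g_j)+\sigma_\Pi(g_j),$$

which is impossible, since $g_j\to0$ pointwise on $Y_J$.

We first construct one block. Let $\Phi\subset I$ be finite, let $j\ge1$, and let $\Pi=\operatorname{conv}(\{0\}\cup\{\pm e_\gamma:\gamma\in\Phi\})$. By Lemma 2.1, the closed convex set $Q+\Pi$ omits a point of norm at most $1/j$. Separating this point, we find $g$ such that

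$$\|g\|=1,\qquad\sigma_Q(g)\le1/j,\qquad|\langle g,e_\gamma\rangle|\le1/j\quad(\gamma\in\Phi).$$

Choose such functionals $g_j$ successively. With each $g_j$, choose an enumerated countable set $I_j$ which contains its support and satisfies $\|g_j|_{Y_{I_j}}\|\ge1/2$. At step $j$, let $\Phi$ consist of the first $j$ elements of each of $I_1,\dots,I_{j-1}$. Then, $J_0=\bigcup_jI_j$ is a block, and so is every countable set containing $J_0$.

Call $g\in Y^*$ a *normal* if $g\neq0$ and $\sigma_Q(g)=0$. Take a maximal family of normals whose supports are pairwise disjoint and disjoint from $J_0$. If this family is at most countable, add its supports to $J_0$. Otherwise, split it into countably infinite subfamilies. The union $J$ of the supports of one subfamily is a block, as we see by scaling its members to have norm one on $Y_J$. In either case, we obtain a family $\mathcal J$ of pairwise disjoint blocks, including $J_0$, such that the support of every normal meets some $J\in\mathcal J$.

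For $J\in\mathcal J$, the separable case gives a compact convex symmetric set $B_J$, with dense span in $Y_J$, such that $B_J\cap Q_J=\{0\}$. We may shrink $B_J$ into the unit ball. Put

$$B=\operatorname{cl}\operatorname{conv}\bigcup_{J\in\mathcal J}B_J.$$

No normal vanishes on $B$, so (5) forces $y^*=0$.

It remains to show that $B\cap Q=\{0\}$. Let $y\in B\cap Q$ and $J\in\mathcal J$. The set $B_J+Y_{I\setminus J}$ is closed and convex, and it contains $B$. Write $y=b+y'$ accordingly. For $g$ supported in $J$, we have $\langle g,b\rangle=\langle g,y\rangle\le\sigma_Q(g)$. Hence, $b\in B_J\cap Q_J=\{0\}$, and so $\langle e^*_\gamma,y\rangle=0$ for all $\gamma\in J$. If $\gamma$ belongs to no member of $\mathcal J$, then $e_\gamma^*$ vanishes on $B$. Since the $e_\gamma^*$ separate points, $y=0$. □

**Proof of Theorem 3.1.** The sufficiency follows from Theorem 2.1 and from the separation of a closed convex set and a disjoint weakly compact convex set.

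For the necessity, let $Q=\operatorname{cl}\operatorname{conv}A$. If $Q$ is fi-convex, then so is $A$, by Lemma 2.2. If $Q$ is not fi-convex and $w\in Q\setminus A$, the set $w+B$ of Proposition 3.1 is disjoint from $A$ and cannot be separated from it. Hence, $A=Q$ in this case. □

**Remark 3.1.** Statement (i) fails in every nonseparable Fréchet space, since a two-point set and a compact set then lie in a common closed hyperplane. We do not decide whether the necessity in (ii) holds in all Banach spaces.

## 4. Optimization with fic-Cone-Convexlike Set-Valued Maps

In this section, we apply the preceding results to problem (P). Let $K=D\times E$ and $(F\times G)(x)=F(x)\times G(x)$. Fix $x_0\in V$, $y_0\in F(x_0)$, and $z_0\in G(x_0)\cap(-E)$, and put $H=(F-y_0)\times G$. We treat two solution concepts together:

(W) $\operatorname{int}D\ne\emptyset$, $D\neq Y$, and $D_0=\operatorname{int}D$;

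(E) $D$ is pointed, $D\ne\{0\}$, and $D_0=D\setminus\{0\}$.

The point $(x_0,y_0)$ is a *solution* of (P) if $[F(V)-y_0]\cap(-D_0)=\emptyset$. This is weak efficiency in case (W) and efficiency in case (E).

In both cases, $K_0=D_0\times E$ is a convex cone with $K_0\subset K\subset\operatorname{cl}K_0$ and $K+K_0\subset K_0$. By Proposition 2.1, for every nonempty $A\subset Y\times Z$,

$$A+K\text{ is fi-convex}\iff A+K_0\text{ is fi-convex}.\tag{7}$$

Let $\Gamma\subset Y\times Z$ be a convex cone containing the origin. Adding linear variables to (P), we obtain the problem

$$\text{(P)}_\Gamma\qquad\min\ F(x)+u,\qquad\text{s.t.}\quad x\in X,\ (u,v)\in\Gamma,\ [G(x)+v]\cap(-E)\ne\emptyset.$$

Let $R_\Gamma$ be the set of its feasible objective values. It contains $F(V)$.

**Definition 4.1.** The cone $\Gamma$ is *admissible* if $(R_\Gamma-y_0)\cap(-D_0)=\emptyset$. A *multiplier* of $(\mathrm P)_\Gamma$ is a nonzero pair $(y^*,z^*)\in D^+\times E^+$ such that

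$$\langle y^*,y+u\rangle+\langle z^*,z+v\rangle\ge\langle y^*,y_0\rangle,\qquad\forall(y,z)\in\operatorname{im}(F\times G),\ \forall(u,v)\in\Gamma.\tag{8}$$

Condition (8) is the multiplier rule of Ref. 1, written for $(\mathrm P)_\Gamma$. It implies $\langle z^*,z_0\rangle=0$.

**Theorem 4.1.** Let $(x_0,y_0)$ be a solution of (P), in case (W) or (E). The following statements are equivalent:

(a) $H$ is fic-$K$-convexlike.

(b) $(\mathrm P)_\Gamma$ has a multiplier for every admissible $\Gamma$.

In case (W), suppose also that $\operatorname{im}G+E\ne\{0\}$ and that $Y\times Z$ is a separable Fréchet space [resp. a WCG Banach space]. Then, it suffices to require (b) for closed cones $\Gamma$ with a compact [resp. closed bounded] base.

**Proof.** The cone $\Gamma$ is admissible if and only if $0\notin\operatorname{im}H+K_0+\Gamma$. A nonzero pair is a multiplier if and only if it is nonnegative on $\operatorname{im}H$, $K_0$, and $\Gamma$. Since $0\notin\operatorname{im}H+K_0$, adjoining the origin to a convex cone $C$ preserves the condition $0\notin\operatorname{im}H+K_0+C$. So, (b) is statement (c) of Theorem 2.2 for the set $\operatorname{im}H$ and the cone $K_0$. The equivalence follows from that theorem and (7).

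For the last assertion, let (a) fail. Then, $S=\operatorname{cone}(\operatorname{im}H)+K_0$ is not fi-convex, and $0\notin S$. Put $Q=\operatorname{cl}\operatorname{conv}S$ and fix $d\in\operatorname{int}D$. Since $S+(td,0)\subset S$ for $t>0$, we have $(d,0)\in Q$ and $(-d,0)\notin S$.

Suppose first that $Q$ is fi-convex. Lemma 2.2 gives $w\in O\setminus S$. If $w=0$, then $O=Q=M$, and we replace $w$ by $(-d,0)$. Let $B$ be a transversal polytope.

Suppose next that $Q$ is not fi-convex. Take $(y,z)\in S$ with $z\ne0$. The set $\{t:(y+td,z)\in S\}$ is an open interval unbounded above. If it is the whole line, let $w=(-d,0)$. Otherwise, let $w=(y+td,z)$, where $t$ is its left endpoint. In either event, $w\in Q\setminus S$. Let $B$ be given by Proposition 3.1.

In both cases, $w\notin S\cup\{0\}$, we have $(w+B)\cap Q=\{w\}$, and $S$ cannot be separated from $w+B$. Therefore,

$$\Gamma=\{0\}\cup[-\operatorname{cone}(w+B)]$$

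is admissible and has no multiplier. It has the base $-(w+B)$, and it is closed because this base is closed, bounded, and does not contain $0$. □

Ref. 1 uses the following two hypotheses:

(A) For some $\beta\in[0,1)$, the map $H_\beta=(F-y_0)\times(G-\beta z_0)$ is ic-$K$-convexlike.

(CQ) $\operatorname{cl}\operatorname{cone}(\operatorname{im}G+E)=Z$.

**Corollary 4.1.** In case (W), let $(x_0,y_0)$ be a solution of (P) and let (CQ) hold. The following statements are equivalent:

(a) Assumption (A) holds.

(b) $H$ is ic-$K$-convexlike.

(c) For every admissible $\Gamma$, problem $(\mathrm P)_\Gamma$ has a multiplier with $y^*\ne0$.

**Proof.** Let $S_\beta=\operatorname{cone}(\operatorname{im}H_\beta+K)$. By (CQ), a functional $(0,z^*)$ which is nonnegative on $S_0$ is zero. So, every multiplier has $y^*\neq0$. A functional vanishing on $S_0$ has $y^*=0$, since $\operatorname{int}D\neq\emptyset$, and is therefore zero. Thus, (b) ⇔ (c) follows from Theorem 4.1 and Remark 2.1.

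Clearly, (b) ⇒ (a). Conversely, let $S_\beta$ be i-convex. Since $-\beta z_0+E\subset E$, we have $S_\beta\subset S_0$. The closed convex cone $\operatorname{cl}S_\beta$ contains $(0,(1-\beta)z_0)$, hence $(0,\beta z_0)$, hence $S_0$. So, $S_0$ is i-convex. □

**Example 4.1.** Let $Z=L_p[0,1]$, with $1\le p<\infty$, and let $E$ be its positive cone. Suppose that $\operatorname{im}G$ lies in a countable union of compact sets, as happens when $G$ is a compact linear operator.

The cone $E$ spans $Z$ and has empty interior, so it is not fi-convex. By Lemma 3.1 and the Baire theorem, $\operatorname{cone}(\operatorname{im}G+E)+\Pi$ has empty interior for every polytope $\Pi$. Projecting onto $Z$, we conclude that $H$ is never fic-$K$-convexlike.

Hence, if $Y$ is a separable Fréchet space, every weakly efficient solution remains weakly efficient, and has no multiplier, in some problem $(\mathrm P)_\Gamma$ where $\Gamma$ is closed and has a compact base. This holds even if $F$ and $G$ are linear and (CQ) is satisfied.

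For Benson proper efficiency, the exact condition involves the dilating cones used in Refs. 1 and 15. Call $\Gamma$ *properly admissible* if

$$\operatorname{cl}\operatorname{cone}(R_\Gamma-y_0+D)\cap(-D)=\{0\}.$$

Let $\mathcal D$ be the family of open convex cones $D_1\supset D\setminus\{0\}$ such that $[F(V)-y_0]\cap(-D_1)=\emptyset$.

**Theorem 4.2.** Let $0\in D$, let $D$ have a nonempty compact base, and let (CQ) hold. The following statements are equivalent:

(a) $H$ is ic-$(D_1\times E)$-convexlike for every $D_1\in\mathcal D$.

(b) For every properly admissible $\Gamma$, problem $(\mathrm P)_\Gamma$ has a multiplier with $y^*\in D^{+i}$.

**Proof.**

(a) ⇒ (b). Let $B$ be a compact base of $D$ and let $\Gamma$ be properly admissible. There is an open convex neighborhood $U$ of $0$ such that $-(B+U)$ is disjoint from $\operatorname{cl}\operatorname{cone}(R_\Gamma-y_0+D)$. Then, $D_1=\operatorname{cone}(B+U)$ belongs to $\mathcal D$, and $\Gamma$ is admissible for the ordering cone $D_1$. Corollary 4.1 gives a multiplier with $y^*\in D_1^+\setminus\{0\}\subset D^{+i}$.

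(b) ⇒ (a). Let $D_1\in\mathcal D$ and let $\Gamma$ be admissible for $D_1$. Then, so is $\Gamma'=\Gamma+(D_1\cup\{0\})\times\{0\}$. Since $D_1$ is open and $D+D_1\subset D_1$, the cone $\Gamma'$ is properly admissible. Its multiplier is nonnegative on $D_1\times\{0\}$. So, it is a multiplier of $(\mathrm P)_\Gamma$ for the ordering cone $D_1$, and Corollary 4.1 yields (a). □

Finally, we keep the variables of (P) and change only the constraint set. Let $\operatorname{int}D\ne\emptyset$ and $D\neq Y$. For a nonempty convex set $C\subset Z$, consider

$$\text{(P)}^C\qquad\min\ F(x),\qquad\text{s.t.}\quad G(x)\cap(C-E)\ne\emptyset.$$

**Definition 4.2.** A point $\bar y\in Y$ is a *weak lower bound* of $(\mathrm P)^C$ if no feasible objective value lies in $\bar y-\operatorname{int}D$. The *multiplier rule holds for $C$* if, for every weak lower bound $\bar y$, attained or not, there is a nonzero $(y^*,z^*)\in D^+\times E^+$ such that

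$$\langle y^*,y-\bar y\rangle+\langle z^*,z-c\rangle\ge0,\qquad\forall(y,z)\in\operatorname{im}(F\times G),\ \forall c\in C.\tag{9}$$

**Theorem 4.3.** Let $\operatorname{int}D\neq\emptyset$ and $D\ne Y$, and put $A=\operatorname{im}(F\times G)+(\operatorname{int}D)\times E$. The following statements are equivalent:

(a) $\operatorname{im}(F\times G)+K$ is fi-convex.

(b) The multiplier rule holds for every nonempty convex set $C$.

(c) The multiplier rule holds for every translate $C$ of a convex cone.

Suppose also that $A$ is not a Cartesian product of a subset of $Y$ and a subset of $Z$, and that $Z$ is a separable Fréchet space [resp. a WCG Banach space]. Then, these statements are equivalent to the following one:

(d) The multiplier rule holds for every nonempty compact [resp. closed bounded] convex set $C$.

**Proof.** By (7), statement (a) means that $A$ is fi-convex. Put $A_y=\{z:(y,z)\in A\}$. The point $\bar y$ is a weak lower bound if and only if $A_{\bar y}\cap C=\emptyset$. A pair as in (9) exists if and only if $A$ can be separated from $\{\bar y\}\times C$. So, (a) ⇒ (b) follows from Theorem 2.1. Clearly, (b) implies (c) and (d).

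For the converses, note that $z^*\neq0$ in (9) whenever $A_{\bar y}\ne\emptyset$. Indeed, if $z\in A_{\bar y}$, then $(y,z)\in A$ for all $y$ near $\bar y$, so $z^*=0$ would force $y^*=0$.

We claim that, under (c) or (d), there exist $\bar y\in Y$ and a closed convex fi-convex set $Q\subset Z$ such that

$$\{\bar y\}\times Q\subset\operatorname{cl}\operatorname{conv}A.\tag{10}$$

Under (c), choose $\bar y$ with $A_{\bar y}\neq\emptyset$. By the preceding observation, $A_{\bar y}$ satisfies statement (c) of Theorem 2.1. It is therefore fi-convex, and we take $Q=\operatorname{cl}A_{\bar y}$.

Under (d), since $A$ is not a product, there exist $y\in Y$ and $z_1\in\operatorname{im}G+E$ with $A_y\ne\emptyset$ and $z_1\notin A_y$. Fix $d\in\operatorname{int}D$. The set $\{t:z_1\in A_{y+td}\}$ is an interval $(t_0,\infty)$ with $0\le t_0<\infty$. For $\bar y=y+t_0d$, we have

$$A_{\bar y}\ne\emptyset,\qquad z_1\notin A_{\bar y},\qquad(\bar y,z_1)\in\operatorname{cl}A.$$

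Thus, $Q=\operatorname{cl}\operatorname{conv}(A_{\bar y}\cup\{z_1\})$ satisfies (10). If $Q$ were not fi-convex, Proposition 3.1 would give a set $C=z_1+B$ which is disjoint from $A_{\bar y}$ and cannot be separated from $Q$. But by (10), the functional $z^*\ne0$ in (9) would separate $Q$ from $C$. The claim is proved.

By (10), $\operatorname{cl}\operatorname{conv}A$ contains $(\bar y+\operatorname{int}D)\times Q$. So, it is fi-convex by Lemma 2.1, and its affine hull has the form $Y\times M$. Let $\Pi\subset Z$ be a transversal polytope of $M$, and let $N=\operatorname{span}\Pi$.

If $A$ were not fi-convex, Lemma 2.2 would give a point $(y,z)$ such that $A_y\cap(z+N)=\emptyset$, while $A$ cannot be separated from $\{y\}\times(z+\Pi)$. The multiplier rule would then fail for $C=z+N$, contrary to (c), and for $C=z+\Pi$, contrary to (d). □

For scalar problems, Theorem 4.3 is a converse of the Lagrange duality theorem.

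**Corollary 4.2.** Let $Y=\mathbb R$ and $D=[0,\infty)$. Then, $\operatorname{im}(F\times G)+K$ is fi-convex if and only if, for every nonempty convex set $C$ which cannot be separated from $\operatorname{im}G+E$,

$$\inf(\mathrm P)^C=\sup_{z^*\in E^+}\ \inf\{y+\langle z^*,z-c\rangle:(y,z)\in\operatorname{im}(F\times G),\ c\in C\},\tag{11}$$

and the supremum is attained whenever it is finite.

**Proof.** If $C$ can be separated from $\operatorname{im}G+E$, then (9) holds with $y^*=0$. For any other $C$, every pair in (9) has $y^*>0$. For such $C$, the multiplier rule says that each real number $\bar y\le\inf(\mathrm P)^C$ is at most the inner infimum in (11) for some $z^*\in E^+$. The right side of (11) never exceeds the left side, so this is equivalent to (11) together with attainment in the finite case. Theorem 4.3 now gives the result. □

**Remark 4.1.** The multiplier inequalities in Theorems 3.1–3.3 of Ref. 1 are the case $\Gamma=\{0\}$ of the implications (a) ⇒ (b) in Theorems 4.1 and 4.2. Corollary 4.1 shows that, for weak efficiency under (CQ), the parameter $\beta$ in Assumption (A) can be taken to be zero. It also shows that no weaker assumption gives a multiplier rule which persists under the addition of linear variables.
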